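# A Short Proof of the Consistency of Random-Discretization Based Monte Carlo Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampler of Fu and Wang (2002) sorts $n$ uniform points by density, groups them into $l$ contours of equal size, and draws $m$ observations from the contours. We give a short, self-contained proof of their consistency theorem. Because the weights are sorted, the error caused by grouping is bounded by a telescoping sum, and is $O(1/l)$ for every realization of the points. The limiting contours are therefore not needed to prove that sample means converge. For any bounded density on a set of finite Lebesgue measure and any Lebesgue integrable function on that set, the sample mean converges in probability as $n,m,l\to\infty$, at arbitrary relative rates subject to $l$ dividing $n$. For fixed $l$, the contour probabilities converge almost surely whenever the limiting contours of equal measure exist. Both statements hold under the assumptions of Fu and Wang.

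**Keywords:** random discretization, contourization, sampling-importance-resampling, telescoping sum, law of large numbers

**AMS Subject Classification:** Primary 65C05, Secondary 60F05, 65C10

## 1. Introduction

A common way to estimate an integral $\int Hf\,d\mu$, when the density $f$ is known up to a constant, is to generate an approximate sample from $f$ and average $H$ over it. In the method of Fu and Wang (2002), such an average carries three errors:

1. The support of $f$ is replaced by $n$ random points.
2. The values of $f$ at these points are replaced by their averages over $l$ contours.
3. The resulting discrete distribution is replaced by $m$ draws from it.

The main theorem of that paper, its Theorem 2, states that the contour probabilities and the sample means both converge to the correct limits. It assumes that $f$ is continuous on a compact support and has level sets of measure zero. Its proof for sample means fixes $l$ and matches the random contours with a deterministic partition of the support. It then uses the limits of the contour probabilities to reach a step density $g_l$, and finally appeals to the uniform convergence of $g_l$ to $f$.

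The first and third errors are well understood. As Fu and Wang note, their method with $l=n$ is the sampling-importance-resampling (SIR) scheme of Rubin (1988); see also Smith and Gelfand (1992). Douc and Moulines (2008) prove the consistency of SIR for integrable functions within a general theory of weighted samples. Bounding the weighting and resampling errors separately by second moments is standard for particle filters (Crisan and Doucet, 2002). Wang and Lee (2014), with the related thesis of Lee (2009), develop the discretization method further. We have not had access to the full text of these two works, and our comparison of proofs is with Fu and Wang (2002). Other methods organized around level sets, with different estimators, are studied by Jain and Ge (2026) and Yao and Tikhonov (2026).

In this note we bound the second error directly on the sample, by a deterministic inequality. The proof for sample means then consists of this inequality, two variance bounds and one truncation. It needs no deterministic partition, step density or convergence of contour probabilities, and it does not use the continuity of $f$. The contour probabilities are handled separately, by counting.

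The individual devices are classical. The telescoping sum is the one which shows that monotone functions are Riemann integrable (Rudin, 1976, Theorem 6.9). Sorting is exploited in a similar spirit in ordered stratified resampling (Kitagawa, 1996; Gerber, Chopin and Whiteley, 2019). The comparison of a sum between fixed ranks with a sum between fixed quantiles is familiar from the theory of trimmed means (Stigler, 1973). Our contribution is to use these devices to shorten the proof for this sampler. The only limit theorems we invoke are the law of large numbers for i.i.d. variables and dominated convergence.

Section 2 fixes the notation and proves the inequality. Section 3 recalls the algorithm and proves the theorem. Two examples are given in Section 4, and Section 5 discusses the scope of the argument.

## 2. Notations and Preliminary Results

Let $\mu$ be Lebesgue measure on $\mathbb{R}^k$, let $S$ be a measurable set with $0<\mu(S)<\infty$, and let $f$ be a bounded probability density on $S$. These are our standing assumptions. They hold in particular when $f$ is continuous on a compact support $S$. Write $\nu$ for the uniform distribution on $S$, and put

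$$w=\mu(S)f,\qquad B=\sup_S w,\qquad I(H)=\int_S Hf\,d\mu=\int Hw\,d\nu .$$

Thus $0\le w\le B$ and $\int w\,d\nu=1$.

To state the limit of the contour probabilities, we need constants $b_0<b_1<\cdots<b_l$ such that

$$\nu\{f\le b_i\}=i/l,\qquad i=0,1,\ldots,l. \tag{1}$$

They define the limiting contours $E_i=\{x\in S: b_{i-1}<f(x)\le b_i\}$, each of measure $\mu(S)/l$. These are the sets used by Fu and Wang. Such constants exist when every level set of $f$ in $S$ is null, as in their setting. Indeed, $b\mapsto\nu\{f\le b\}$ is then continuous and goes from $0$ at $\inf f$ to $1$ at $\sup f$.

If $Z_1,\ldots,Z_r$ are i.i.d. with $EZ_1^2\le c^2$, their average has variance at most $c^2/r$. Hence

$$E\Big|\frac1r\sum_{j=1}^r Z_j-EZ_1\Big|\le\frac{c}{\sqrt r}. \tag{2}$$

The following inequality controls the effect of grouping.

**LEMMA 1** *Let $n=lu$ and $0\le w_1\le\cdots\le w_n\le B$. Divide the indices into the blocks $J_i=\{j:(i-1)u<j\le iu\}$, $i=1,\ldots,l$, and let $\bar w_j$ be the average of the $u$ values in the block containing $j$. Then*

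$$\frac1n\sum_{j=1}^n|\bar w_j-w_j|\le\frac Bl .$$

**Proof:** Put $w_0=0$. For $j\in J_i$, both $w_j$ and $\bar w_j$ lie in $[w_{(i-1)u},w_{iu}]$. The left side is therefore at most

$$\frac un\sum_{i=1}^l\big(w_{iu}-w_{(i-1)u}\big)=\frac{w_n}{l}\le\frac Bl .\qquad\blacksquare$$

## 3. The Algorithm

We recall the three steps of Fu and Wang's sampler. As in their paper, $u=n/l$ is an integer. The sampler is unchanged when $f$ is multiplied by a constant, so we describe it in terms of $w$.

### 3.1. Discretization

Take the first $n$ terms of an i.i.d. sequence $x^{(1)},x^{(2)},\ldots$ with distribution $\nu$. Let $\mathcal F$ be the $\sigma$-field generated by these $n$ points, and put

$$W=\frac1n\sum_{j=1}^n w(x^{(j)}).$$

Then $EW=1$, and $W\to1$ almost surely as $n\to\infty$.

### 3.2. Contourization

Relabel the points as $x^{[1]},\ldots,x^{[n]}$ so that the values $w_j=w(x^{[j]})$ are nondecreasing, breaking ties by the original index. With $J_i$ and $\bar w_j$ as in Lemma 1, the $i$th contour is $\tilde E_i=\{x^{[j]}:j\in J_i\}$. It receives the probability

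$$p_i=\frac{1}{nW}\sum_{j\in J_i}w_j .$$

If $W=0$, set $p_i=1/l$. This case does not occur when $f$ is positive on $S$.

### 3.3. Sampling

Given $\mathcal F$, generate $y_1,\ldots,y_m$ independently. Each is obtained by selecting a contour with probabilities $p_1,\ldots,p_l$ and then a point uniformly within that contour. Put

$$\hat I(H)=\frac1m\sum_{r=1}^m H(y_r).$$

When $W>0$, each draw selects $x^{[j]}$ with probability $\bar w_j/(nW)$. Consequently

$$W\,E\{\hat I(H)\mid\mathcal F\}=\frac1n\sum_{j=1}^n\bar w_jH(x^{[j]}), \tag{3}$$

and both sides vanish when $W=0$.

In Fu and Wang's notation, $p_i$ is $\tilde a_i\mu^*(\tilde E_i)$ and $\int_{E_i}f\,d\mu$ is $a_i\mu(E_i)$. The next result therefore contains both parts of their Theorem 2.

**THEOREM 1** *Let $f$ be a bounded density on a set $S$ with $0<\mu(S)<\infty$, and let $l$ divide $n$.*

1. *Fix $l$, and suppose that $b_0,\ldots,b_l$ satisfy (1). Then, for $1\le i\le l$, as $n\to\infty$,*
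$$p_i\to\int_{E_i}f\,d\mu\quad\text{almost surely, and hence in probability.}$$

2. *For every $H\in L^1_\mu(S)$, as $\min(n,m,l)\to\infty$,*
$$\frac1m\sum_{r=1}^mH(y_r)\xrightarrow{P}\int_SHf\,d\mu .$$

**Proof:**

**1.** Let $N_i$ be the number of the $n$ points at which $f\le b_i$. The points in $E_i$ have ranks $N_{i-1}<j\le N_i$, whereas those in $\tilde E_i$ have ranks $(i-1)u<j\le iu$. Moving an endpoint of a range of ranks by one changes the sum of the $w_j$ over that range by at most $B$. Hence

$$\Big|Wp_i-\frac1n\sum_{j=1}^n(w1_{E_i})(x^{(j)})\Big|\le B\Big|\frac{N_{i-1}}n-\frac{i-1}l\Big|+B\Big|\frac{N_i}n-\frac il\Big|.$$

By the strong law of large numbers and (1), almost surely the right side tends to $0$, the average on the left tends to $\int_{E_i}f\,d\mu$, and $W$ tends to $1$. This proves part 1.

**2.** Since $W\to1$, it suffices to show that

$$D(H)=E\big|W\hat I(H)-I(H)\big|$$

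tends to $0$. For a measurable function $G$ with $|G|\le K$, identity (3) gives

$$\begin{aligned}
W\hat I(G)-I(G)={}&\Big[\frac1n\sum_{j=1}^n(wG)(x^{(j)})-I(G)\Big]+\frac1n\sum_{j=1}^n(\bar w_j-w_j)G(x^{[j]})\\
&+W\big[\hat I(G)-E\{\hat I(G)\mid\mathcal F\}\big].
\end{aligned}$$

These are the three errors listed in the Introduction. The first has mean absolute value at most $K\sqrt{B/n}$ by (2), because $\int w^2G^2\,d\nu\le K^2B$. The second is at most $KB/l$ in absolute value by Lemma 1. The third has mean absolute value at most $K/\sqrt m$, by (2) applied conditionally on $\mathcal F$ and $EW=1$.

For any integrable function $R$, identity (3) applied to $|R|$ and the bound $\bar w_j\le B$ give

$$D(R)\le E\{W\hat I(|R|)\}+I(|R|)\le 2B\int|R|\,d\nu .$$

Take $G=H1_{\{|H|\le K\}}$ and $R=H-G$. Since $D(H)\le D(G)+D(R)$,

$$D(H)\le K\Big(\sqrt{\frac Bn}+\frac Bl+\frac1{\sqrt m}\Big)+2B\int_{\{|H|>K\}}|H|\,d\nu . \tag{4}$$

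Let $\min(n,m,l)\to\infty$ and then $K\to\infty$. The last term tends to $0$ by dominated convergence, so $D(H)\to0$. $\blacksquare$

**REMARK 1** Inequality (4) holds for all $n$, $m$ and $l$ with $l$ dividing $n$, so the order in which they grow is immaterial. It covers the iterated limit in the original proof, where $l$ grows last. It also covers $l=n$, and samples with $m$ much larger than $n$.

**REMARK 2** If $|H|\le K$, then $|\hat I(H)-W\hat I(H)|\le K|W-1|$, and $E|W-1|\le\sqrt{B/n}$ by (2). Thus (4) yields a bound for the estimator itself:

$$E\big|\hat I(H)-I(H)\big|\le K\Big(2\sqrt{\frac Bn}+\frac Bl+\frac1{\sqrt m}\Big). \tag{5}$$

**REMARK 3** Part 2 does not use (1), so it also applies to densities with flat pieces, such as step densities. The divisibility of $n$ by $l$ is only a convenience in that part. For consecutive blocks of unequal sizes, each at most $u$, the same proof gives (4) with $Bu/n$ in place of $B/l$.

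## 4. Examples

The first example evaluates the error bound. The second shows why it is useful to avoid the step density.

**EXAMPLE 1** The first example of Fu and Wang has $f(x_1,x_2)=18x_1(1-x_1)x_2^2$ on $[0,1]^2$, so $B=4.5$. They take $n=200{,}000$, $l=100$ and $m=2{,}000$. The three terms in the parentheses of (5) are approximately $0.0095$, $0.0450$ and $0.0224$. Hence the mean absolute error is below $0.077$ for every $H$ with $|H|\le1$.

**EXAMPLE 2** Let $g_l$ be the step density equal on each $E_i$ to the average of $f$ over $E_i$. Theorem 1(2) of Fu and Wang asserts that $g_l\to f$ uniformly, and their proof of consistency ends with this assertion. It can fail under their stated hypotheses.

Take $S=[0,1]\cup[2,3]$ and $f(x)=(1+x)/5$. This density is positive and continuous on a compact set, and its level sets are null. For odd $l\ge3$, the middle contour is

$$(1-1/l,\,1]\cup[2,\,2+1/l],$$

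and $g_l=1/2$ there. Since $f\le2/5$ on $[0,1]$ and $f\ge3/5$ on $[2,3]$, we have $\sup_S|g_l-f|\ge1/10$ for all such $l$.

The obstruction is the gap in the range of $f$. It cannot occur for a continuous density on a cube, which is the case Fu and Wang treat first. Both parts of Theorem 1 above apply to this example, so their consistency theorem is true as stated even though the auxiliary assertion is not.

## 5. Discussions and Conclusions

The sampler of Fu and Wang is SIR with its sorted weights averaged in blocks. Averaging changes the weights by at most $B/l$ on average and keeps each of them below $B$. The first fact handles bounded integrands, and the second extends the conclusion to all integrable ones. The proof for sample means uses nothing else about the contours.

The argument requires a bounded density and a support of finite measure, both of which follow from the hypotheses of the original theorem. It makes no claim about unbounded densities, or about the error from truncating a support of infinite measure. The dimension enters (4) and (5) only through $B=\mu(S)\sup f$ and the integrand. However, $B$ may grow exponentially with the dimension, so these bounds do not imply that the method is efficient in high dimensions.
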